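# FAILURE AND REPAIR OF ADJOINT BROYDEN RESIDUAL METHODS WITH LINE SEARCH FOR SYMMETRIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The residual version of the symmetric adjoint Broyden update needs one Jacobian-vector product and gives a descent direction for the residual norm. We ask whether a line search makes it globally convergent, and show that in general it does not. For a nonsingular symmetric linear system with a positive eigenvalue, the Li–Fukushima line search and the initial matrix $\beta I$, $\beta>0$, the method converges from every initial point if and only if the system is positive definite and its eigenvalues differ by at most $\beta$. We then construct a strongly convex problem in two variables on which, from an open set of initial points and with the exact initial Jacobian, every sequence of step lengths that keeps the iterates in the initial level set fails. The same construction defeats the non-symmetric residual update under the Armijo condition. Finally, we add a PSB update after each damped step. The resulting norm descent method still uses one product per iteration. It converges globally and superlinearly if the level set is bounded and the Jacobian is locally Lipschitz and nonsingular on it.

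**Key words:** *symmetric adjoint Broyden update, nonlinear equations, line search, global convergence, counterexample*

**Mathematics Subject Classification:** *65H10, 65K05, 90C53*

## 1 Introduction

We consider the system of equations

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and its Jacobian $F'(x)$ is symmetric for every $x$. Norms are Euclidean unless marked otherwise, and $Q_\sigma=I-\sigma\sigma^T/\sigma^T\sigma$ for $\sigma\ne0$. A quasi-Newton method for (1.1) has the form

$$B_kd_k=-F(x_k),\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k. \tag{1.2}$$

The usual obstacle to global convergence is that $d_k$ need not be a descent direction for $\|F\|$. Griewank [4] and Li and Fukushima [9] designed derivative-free line searches to deal with this. For symmetric equations, Li and Fukushima [8] gave a Gauss-Newton-based BFGS method, and Gu et al. [7] gave a norm descent version of it.

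Schlenkrich, Griewank and Walther [14] introduced the adjoint Broyden update, which can be written as

$$B_{k+1}=F'(x_{k+1})-Q_{\sigma_k}\big(F'(x_{k+1})-B_k\big). \tag{1.3}$$

Cao and Li [3] applied Powell's symmetrization [13] to it and obtained

$$B_{k+1}=F'(x_{k+1})-Q_{\sigma_k}\big(F'(x_{k+1})-B_k\big)Q_{\sigma_k}. \tag{1.4}$$

Two of the choices of $\sigma_k$ listed in [3] are

(A) the tangent choice $\sigma_k=(F'(x_{k+1})-B_k)s_k$, and

(C) the residual choice $\sigma_k=F(x_{k+1})$.

The local theory of (1.3) is developed in [5, 14]. Schlenkrich and Walther [15] obtained global convergence by nesting adjoint updates, and Lukšan and Vlček [11] studied related updates in a trust region framework. For (1.4), global and superlinear convergence is proved in [3] for choice (A) with the nonmonotone line search of [9].

Choice (C) looks like the better candidate for a line search. It costs one Jacobian-vector product instead of two. With unit steps on linear equations it coincides with (A). Moreover, $\|F\|$ has the same slope along $d_k$ as along the Newton direction, a property pointed out for (1.3) in [3]. So it is natural to ask whether a line search makes the residual method globally convergent. We are not aware of an earlier answer for either update. Our results are as follows.

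(i) Take the algorithm of [3] with choice (C) and $B_0=\beta I$, $\beta>0$. Among nonsingular symmetric linear systems with a positive eigenvalue, we determine exactly those that it solves from every initial point (Theorem 3.2). For all the others it fails on an open set.

(ii) There are strongly convex problems in $\mathbb R^2$ on which no step lengths of either sign lead to the solution while keeping $\|F(x_k)\|\le\|F(x_0)\|$. This holds for an open set of initial points, even with $B_0=F'(x_0)$ (Theorem 4.2). For update (1.3), the same holds for steps satisfying the Armijo condition with a fixed parameter (Theorem 4.3).

(iii) A PSB update after each damped step restores global and superlinear convergence under standard regularity assumptions. It preserves descent and needs no further evaluations (Theorem 5.3).

Newton's method with a line search is known to stall at points that are not stationary [2, 12], but the Jacobian is singular at those points. In our examples it is uniformly nonsingular. Recently, Liu et al. [10] showed that the DFP method can fail on a strongly convex function, by constructing a particular sequence of Wolfe steps and a function with a Hölder continuous Hessian. The examples in (ii) are infinitely differentiable, and all admissible step lengths fail.

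Section 2 describes how the residual update responds to short steps. Sections 3, 4 and 5 prove (i), (ii) and (iii), and Section 6 contains some remarks.

## 2 Symmetric Adjoint Broyden Residual Update

Let $F(x)\neq0$ and let $B$ be symmetric. With $u=F(x)/\|F(x)\|$ and $r=(F'(x)-B)u$, define

$$U(x,B)=F'(x)-Q_u(F'(x)-B)Q_u=B+ru^T+ur^T-(u^Tr)uu^T. \tag{2.1}$$

The *residual iteration* is (1.2) together with $B_{k+1}=U(x_{k+1},B_k)$. It ends if $F(x_k)=0$ or if $B_k$ is singular. We have $Q_uU(x,B)Q_u=Q_uBQ_u$, and the matrix $U(x,B)$ satisfies the condition

$$BF(x)=F'(x)F(x). \tag{2.2}$$

If $B$ already satisfies (2.2), then $U(x,B)=B$. If it is also nonsingular, then $d=-B^{-1}F(x)$ has the descent property

$$F(x)^TF'(x)d=F(x)^TBd=-\|F(x)\|^2. \tag{2.3}$$

In the rest of this section $F$ is of class $C^\infty$. Let $\mathcal M$ be the manifold of states $z=(x,B)$ with $F(x)\ne0$, $B$ symmetric and (2.2) satisfied. As in Branin's treatment of the Newton flow [1], we remove the singularity of $B^{-1}$ by using the adjugate. Put

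$$\Delta(z)=\det B,\qquad p(z)=\operatorname{adj}(B)F(x),\qquad T(z,t)=\big(x+tp,\;U(x+tp,B)\big).$$

Then the residual iteration reads

$$z_{k+1}=T(z_k,t_k),\qquad t_k=-\alpha_k/\Delta(z_k). \tag{2.4}$$

The map $T$ is smooth, also where $B$ is singular, and $T(z,0)=z$. Hence short steps follow the vector field $X(z)=\partial_tT(z,0)$. This is the essential difference from choice (A), where an arbitrarily short step can change $B$ substantially.

The first lemma holds for any smooth map $T$ with $T(z,0)=z$ and $X=\partial_tT(\cdot,0)$.

**Lemma 2.1.** *Let $H$ be smooth on an open set $O$ and constant along the integral curves of $X$ in $O$. Let $\mathcal D$ be the open set of pairs $(z,t)$ such that $T(z,st)\in O$ for $0\le s\le1$. Then on $\mathcal D$*

$$H(T(z,t))-H(z)=t^2r_H(z,t),\qquad r_H(z,t)=\int_0^1(1-s)\,\partial_t^2(H\circ T)(z,st)\,ds,$$

*and $r_H$ is continuous.*

*Proof.* Apply Taylor's formula and note that $\partial_t(H\circ T)(z,0)=XH(z)=0$. □

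The next lemma shows that short steps cannot pass a state at which $\Delta$ increases through zero.

**Lemma 2.2 (Trapping).** *Let $\zeta$ be an integral curve of $X$ in $\mathcal M$, defined on the closed interval $\mathcal I$ between $0$ and $\bar\tau$. Suppose that $\Delta\circ\zeta$ vanishes only at $0$ and has a positive derivative there. Then there are $\epsilon>0$ and a compact set $\mathcal K\subset\mathcal M$, on which $p\ne0$, with the following property. A residual iteration with*

$$z_0\in\mathcal M,\qquad \|z_0-\zeta(\bar\tau)\|<\epsilon,\qquad \alpha_k\ge0,\qquad \sum_k\|s_k\|^2<\epsilon$$

*never reaches a zero of $F$ and stays in $\mathcal K$. If it is infinite, it converges to a point of $\mathcal K$.*

*Proof.* Near $\zeta(0)$, the set $\{\Delta=0\}$ is a hypersurface transversal to $X$. Take coordinates $y$ on it, centered at $\zeta(0)$. Assign the coordinates $(\tau,y)$ to the state reached from $y$ by following $X$ for time $\tau$. The curve $\zeta$ is injective on $\mathcal I$, since otherwise it would return to $\zeta(0)$. So for small $r>0$ these are valid coordinates on a neighborhood of

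$$\mathcal K=\{(\tau,y):\operatorname{dist}(\tau,\mathcal I)\le r,\ \|y\|\le r\}.$$

After reducing $r$, the function $\Delta$ has the sign of $\tau$ on $\mathcal K$. Also $p\ne0$ on $\mathcal K$, because $p(z)=0$ implies $X(z)=0$, whereas $X=\partial/\partial\tau$.

Let $z_k\in\mathcal K$. Then $|t_k|\le C\|s_k\|$, and (2.4) gives $t_k\tau_k\le0$. Here and below, $C$ denotes constants independent of $k$. For small $\epsilon$, the state $T(z_k,t_k)$ is defined and

$$|\tau_{k+1}-\tau_k-t_k|+\|y_{k+1}-y_k\|\le Ct_k^2.$$

It follows that

$$\min\{\tau_k,-|t_k|\}-Ct_k^2\le\tau_{k+1}\le\max\{\tau_k,|t_k|\}+Ct_k^2.$$

Put $S_j=\sum_{i\ge j}\|s_i\|^2$, which we may assume to be at most $1$. If $z_j,\dots,z_{k-1}\in\mathcal K$, we obtain

$$\min\{\tau_j,0\}-C\sqrt{S_j}\le\tau_k\le\max\{\tau_j,0\}+C\sqrt{S_j},\qquad \|y_k-y_j\|\le CS_j. \tag{2.5}$$

For small $\epsilon$, induction with $j=0$ shows that every $z_k$ lies in $\mathcal K$.

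Suppose that the sequence is infinite. By (2.5), $\{y_k\}$ converges. The lower and upper limits $\tau_-$ and $\tau_+$ of $\{\tau_k\}$ satisfy $\tau_+\le\max\{\tau_-,0\}$ and $\tau_-\ge\min\{\tau_+,0\}$. If $\tau_-<\tau_+$, these give $\tau_+\le0\le\tau_-$, a contradiction. So $\{\tau_k\}$ converges as well. □

## 3 The Residual Algorithm for Linear Equations and Its Convergence

We take Algorithm 3.1 of [3] and replace choice (A) by choice (C). That algorithm has a parameter $\theta_k$ whose purpose is to avoid singular matrices. We set $\theta_k=1$, and will show that singular matrices occur only for a null set of the initial points considered.

**Algorithm 3.1. Symmetric Adjoint Broyden Residual Method**

**Step 0.** Choose $\rho,\lambda\in(0,1)$, $\mu_1,\mu_2>0$, positive numbers $\eta_k$ with finite sum $\eta$, a point $x_0$ and a nonsingular symmetric matrix $B_0$. Set $k:=0$. Stop if $F(x_0)=0$.

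**Step 1.** Solve $B_kd_k=-F(x_k)$.

**Step 2.** If $\|F(x_k+d_k)\|\le\lambda\|F(x_k)\|-\mu_2\|d_k\|^2$, take $\alpha_k=1$. Otherwise take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F(x_k+\alpha_kd_k)\|\le(1+\eta_k)\|F(x_k)\|-\mu_1\|\alpha_kd_k\|^2.$$

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, and stop if $F(x_{k+1})=0$. Otherwise set $B_{k+1}=U(x_{k+1},B_k)$, increase $k$ by one and return to Step 1.

With $\mu=\min\{\mu_1,\mu_2\}$, each step satisfies $\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|-\mu\|s_k\|^2$. As in [9], this gives

$$\|F(x_k)\|\le e^\eta\|F(x_0)\|,\qquad \mu\sum_k\|s_k\|^2\le(1+\eta e^\eta)\|F(x_0)\|. \tag{3.1}$$

**Theorem 3.2.** *Let $F(x)=A(x-x^*)$, where $A$ is symmetric and nonsingular with eigenvalues $a_1\le\dots\le a_n$ and $a_n>0$. Apply Algorithm 3.1 with $B_0=\beta I$, $\beta>0$, and any fixed line search parameters.*

*(i) If $a_1>0$ and $a_n-a_1\le\beta$, then for every $x_0$ all $B_k$ are positive definite, and the iterates reach or converge to $x^*$.*

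*(ii) Otherwise there are a nonempty open cone $\mathcal C$ and a number $R_0$ such that the algorithm fails whenever $x_0-x^*\in\mathcal C$ and $\|x_0-x^*\|>R_0$. For almost every such $x_0$, all $B_k$ are nonsingular and $\{x_k\}$ converges to a point other than $x^*$. For the remaining ones, some $B_k$ is singular.*

*Proof.* We may assume that $x^*=0$.

(i) Let $D_k=B_k-A+a_1I$ and $u=F(x_{k+1})/\|F(x_{k+1})\|$. By (2.1),

$$D_0=(a_1+\beta)I-A\succeq0,\qquad D_{k+1}=a_1uu^T+Q_uD_kQ_u.$$

So $D_k\succeq0$, and the kernels $W_k$ of $D_k$ satisfy $W_{k+1}=W_k\cap u^\perp$. On $W_0$ we have $A-a_1I=\beta I$. Hence $B_k=(A-a_1I)+D_k$ is positive definite.

Suppose that the iteration is infinite. Then $W_k$ equals a fixed subspace $W$ for $k\ge k_0$, and $u\perp W$ for these $k$. Let $\Pi$ be the orthogonal projector onto $W^\perp$, and choose $c\in(0,a_1]$ with $D_{k_0}\succeq c\Pi$. Since $Q_u\Pi Q_u=\Pi-uu^T$, induction gives $D_k\succeq c\Pi$ for $k\ge k_0$. Together with $A-a_1I\succeq\beta(I-\Pi)$, this shows that $\{B_k^{-1}\}$ is bounded. So is $\{B_k\}$, because $\|A-B_k\|$ does not increase.

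For $k\ge1$, (2.3) and (3.1) now yield

$$\|F(x_k+\alpha d_k)\|+\mu_1\|\alpha d_k\|^2\le(1-\alpha+C\alpha^2)\|F(x_k)\|.$$

Hence $\alpha_k$ is bounded away from zero. Since $s_k\to0$, we get $F(x_k)=-B_ks_k/\alpha_k\to0$.

(ii) We first find a curve to which Lemma 2.2 applies. Let $P$ be the plane spanned by orthonormal eigenvectors for $a_1$ and $a_n$. The states with $x\in P$ and $B=B_P\oplus\beta I$ are preserved by $T$. On these states, $p$ and $\Delta$ are their two-dimensional counterparts multiplied by $\beta^{n-2}>0$. So the curve can be computed with $n=2$.

In the eigenvector basis write

$$F(x)=\varrho u,\qquad u=(\cos\vartheta,\sin\vartheta)^T,\qquad w=(-\sin\vartheta,\cos\vartheta)^T,\qquad m(\vartheta)=u^TAu.$$

Condition (2.2) means that $B=A-\omega ww^T$ for some number $\omega$. Then $\operatorname{adj}B=\operatorname{adj}A-\omega uu^T$, so that

$$\Delta=a_1a_n-\omega m(\vartheta),\qquad Ap=\varrho\,(a_1a_nu-\omega Au).$$

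A step that changes $\vartheta$ to $\vartheta_+$ changes $\omega$ to $\omega\cos^2(\vartheta_+-\vartheta)$. Since $m'=2w^TAu$, the integral curves of $X$ satisfy

$$\dot\omega=0,\qquad \dot\vartheta=-\tfrac12\omega m'(\vartheta),\qquad \dot\varrho=\varrho\Delta,\qquad \dot\Delta=\tfrac12\omega^2m'(\vartheta)^2. \tag{3.2}$$

Here $m'(\vartheta)=(a_n-a_1)\sin2\vartheta$. If $\omega\ne0$ and $0<\vartheta<\pi/2$, the curve exists for all time, $\dot\Delta>0$, and $m$ runs through the whole interval $(a_1,a_n)$. After a shift of time, Lemma 2.2 therefore applies provided that

$$a_1<a_1a_n/\omega<a_n. \tag{3.3}$$

At a state $\bar z=(\bar x,U(\bar x,\beta I))$ with $\bar x\in P$, we have

$$\omega=w^TAw-\beta=a_1+(a_n-a_1)\cos^2\vartheta-\beta.$$

If $a_1>0$ and $a_n-a_1>\beta$, choose $\vartheta\in(0,\pi/2)$ with $(a_n-a_1)\cos^2\vartheta>\beta$. Then $a_1<\omega<a_n$. If $a_1<0$, choose $\vartheta\in(0,\pi/2)$ with $(a_n-a_1)\cos^2\vartheta<\beta$. Then $\omega<a_1$. In both cases (3.3) holds. We normalize $\|\bar x\|=1$.

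We now return to $\mathbb R^n$ and let $x_0=Rv$, where $v$ is a unit vector near $\bar x$. The points $x_k/R$ form a residual iteration with the same $B_k$ and $\alpha_k$. By (3.1), the squared lengths of its steps have sum at most $C/R$. In particular, $(x_1/R,B_1)\in\mathcal M$ tends to $\bar z$ as $v\to\bar x$ and $R\to\infty$. Apply Lemma 2.2 from the index $1$ on. For $v$ near $\bar x$ and $R>R_0$, either some $B_k$ is singular or $\{x_k\}$ converges to a nonzero point.

It remains to show that the first case has measure zero. We have $\alpha_0=\beta\|s_0\|/\|Ax_0\|$. For $k\ge1$ we have $\alpha_k=|t_k\Delta(z_k)|$, where the scaled states $z_k$ lie in $\mathcal K$. After enlarging $R_0$, it follows that $\alpha_0<\beta/a_n$ and $\alpha_k<1$ for all $k$.

Fix $k\geq 1$ and powers $\alpha_0,\dots,\alpha_{k-1}$ of $\rho$ satisfying these bounds. With these step lengths, $x_j$ and $B_j$ are rational functions of $x_0$ for $j\le k$. If $x_0$ is a unit eigenvector $v_n$ for $a_n$, then every $x_j$ is a nonzero multiple of $v_n$, and $B_j=a_nv_nv_n^T+\beta Q_{v_n}$ is nonsingular for $j\ge1$. So $\det B_k$ is a well-defined rational function that is not identically zero, and its zeros form a null set. There are only countably many choices of $k$ and of the step lengths. □

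With unit steps, the same iteration solves each of these systems in at most $n+1$ steps unless a singular matrix occurs. Indeed, choices (A) and (C) then coincide, and heredity [3, Lemma 2.3] makes $F(x_1),F(x_2),\dots$ mutually orthogonal. The failure is therefore caused by the line search. The equation $\dot\omega=0$ in (3.2) gives the reason: to first order, a short step rotates the error $A-B$ without reducing it.

The failure is not rare. For $n=2$ and $a_1>0$, the proof covers every direction of the initial residual with $\beta/(a_2-a_1)<\cos^2\vartheta<1$. For $A=\operatorname{diag}(1,101)$ and $B_0=I$, these are more than $93\%$ of all directions. Part (ii) also applies, with $B_0=I$ and any $n\ge2$, to the matrix $\operatorname{tridiag}(-1,9,-1)$, which is the linear part of the first test problem in [3].

## 4 Failure of All Step Lengths Within the Level Set

One may hope that a better line search removes the difficulty. In this section we rule out every line search that stays in the initial level set. This includes all monotone searches and the nonmonotone search of [6].

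Write $x=(\xi_1,\xi_2)^T\in\mathbb R^2$, $\ell(x)=\xi_1+\xi_2/4$ and $\kappa=\tanh\ell(x)$. Define

$$g_0(x)=\tfrac12\xi_1^2+\xi_1\xi_2+\xi_2^2+\tfrac12\int_0^{\ell(x)}\log\cosh s\,ds.$$

Its Hessian is bounded and Lipschitz continuous, and

$$\nabla^2g_0=\begin{pmatrix}1+\kappa/2&1+\kappa/8\\1+\kappa/8&2+\kappa/32\end{pmatrix}\succeq\begin{pmatrix}1/2&7/8\\7/8&63/32\end{pmatrix}\succ0.$$

We study the equation

$$F(x)=\nabla g(x)+Re_1=0, \tag{4.1}$$

where $e_1=(1,0)^T$, the number $R$ is large, and $g$ is $g_0$ or a local modification of it.

The idea is as follows. As $R\to\infty$, the function $\|F\|-R$ for $g=g_0$ tends to

$$h(x)=\partial_1g_0(x)=\xi_1+\xi_2+\tfrac12\log\cosh\ell(x).$$

In the limit, the update no longer changes the lower right entry of $B$. If this entry is $1$, the search line through $x$ has the direction $p_0(x)=(1,-1-\kappa/8)^T$. Now consider

$$\Psi(x)=\xi_1+\xi_2+\int_0^{\ell(x)}\frac{4\tanh s}{24-\tanh s}\,ds.$$

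Both $h$ and $\Psi$ are convex, and their second derivatives are positive in every direction $p$ with $\ell(p)\ne0$. Direct calculation gives

$$\ell(p_0)=\frac{24-\kappa}{32}>0,\qquad \nabla\Psi(x)^Tp_0(x)=0, \tag{4.2}$$

$$h(x)-\Psi(x)=\int_0^{\ell(x)}\Big(\frac12-\frac4{24-\tanh s}\Big)\tanh s\,ds. \tag{4.3}$$

By (4.2) and convexity, every nonzero step along $p_0$ increases $\Psi$. By (4.3), $\Psi$ is a lower bound for $h$. So in the limit the residual can decrease only by a bounded amount.

The right-hand side of (4.3) decreases as $\ell$ moves toward $0$, and it tends to infinity with $|\ell|$. Hence, for all numbers $a$ and $b$, the set

$$K=\{x:\Psi(x)\ge a,\ h(x)\le b\}$$

is compact. The following proposition carries the argument over to finite $R$, uniformly in the number of steps.

**Proposition 4.1.** *Let $a<a'$ and $b$ be given. Suppose that $g\in C^\infty(\mathbb R^2)$ satisfies*

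$$\partial_1g=h\ \text{ on an open set }N\supset K,\qquad \{\Psi\ge a,\ \partial_1g\le b\}\subset K. \tag{4.4}$$

*Then there are $\nu_0>0$ and $R_0$ such that the following holds for (4.1) with $R\ge R_0$. Let $(x_0,B_0)\in\mathcal M$ satisfy $x_0\in K$, $\Psi(x_0)\ge a'$ and $|w_0^TB_0w_0-1|\le\nu_0$, where $w_0$ is a unit vector orthogonal to $F(x_0)$. If a residual iteration from $(x_0,B_0)$ with real step lengths satisfies $\|F(x_k)\|\le R+b$ for all $k$, then $x_k\in K$ for all $k$.*

*Proof.* We first choose coordinates that remain valid at $R=\infty$. Let $\epsilon=1/R$ and $J=\nabla^2g(x)$. Let $u=u(x,\epsilon)$ be the normalization of $e_1+\epsilon\nabla g(x)$, and let $w$ be $u$ rotated by $\pi/2$. A symmetric matrix satisfying (2.2) is determined by $c=w^TBw$, namely

$$B=J+(c-w^TJw)ww^T.$$

The quasi-Newton direction satisfies $w^TBd=0$, so it is a multiple of $p=cu-(w^TJu)w$. With $z=(x,c,\epsilon)$, each step therefore has the form $z_{k+1}=T(z_k,t_k)$, where now

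$$T(z,t)=\big(x+tp,\ w_+^TBw_+,\ \epsilon\big),\qquad w_+=w(x+tp,\epsilon).$$

This map is smooth also near $\epsilon=0$, and $T(z,0)=z$. For $\epsilon=0$ it leaves $c$ unchanged. For $\epsilon=0$, $c=1$ and $x\in N$, we have $p=p_0(x)$.

Next we construct two functions that are constant along $X=\partial_tT(\cdot,0)$. We work in the open set of states with $x\in N$ and $\ell(p)>0$. There $\ell$ increases at unit speed along $X/\ell(p)$. Let $\pi(z)$ be the state reached from $z$ by following this field for time $-\ell(x)$. The map $\pi$ is smooth on its open domain $O$ and constant along integral curves.

The domain $O$ contains $K\times\{1\}\times\{0\}$. Indeed, along the curve from such a state, $\Psi$ is constant by (4.2) and $h$ does not increase by (4.3), so $x$ stays in $K$. Put $\tilde\Psi=\Psi\circ\pi$ and $\tilde c=c\circ\pi$. On $O$ we have

$$\tilde c=c\ \text{ if }\epsilon=0,\qquad \tilde\Psi=\Psi\ \text{ if }\epsilon=0\text{ and }c=1. \tag{4.5}$$

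For small $\nu\ge0$, consider the compact sets

$$\Sigma_\nu=\{(z,t):x\in K,\ x+tp\in K,\ |c-1|\le\nu,\ 0\le\epsilon\le\nu\}.$$

They decrease to $\Sigma_0$ as $\nu\downarrow0$. For $(z,t)\in\Sigma_0$, the segment from $x$ to $x+tp$ lies in $K$, because $h$ is convex and $\Psi\ge\Psi(x)$ on the whole line. So $\Sigma_0$ lies in the set $\mathcal D$ of Lemma 2.1. Moreover, $r_{\tilde\Psi}>0$ on $\Sigma_0$ by (4.2) and (4.5).

We can therefore fix $\nu>0$ and $m>0$ such that $\Sigma_\nu\subset\mathcal D$ and, for $(z,t)\in\Sigma_\nu$,

$$r_{\tilde\Psi}(z,t)\ge m,\qquad |\tilde\Psi(z)-\Psi(x)|\le\frac{a'-a}3,\qquad \inf_{s\in\mathbb R}\Psi(x+sp)\ge\Psi(x)-\frac{a'-a}3. \tag{4.6}$$

To justify the last inequality, note that $s\mapsto\Psi(x+sp)$ is convex. Its second derivative has a uniform positive lower bound on $[-1,1]$, and its derivative at $0$ tends to zero uniformly as $\nu\to0$.

By (4.5), the continuous functions $r_{\tilde c}(z,t)$, $(\tilde c-c)(z)$ and $(\tilde c-c)(T(z,t))$ vanish when $\epsilon=0$. Hence they tend to zero as $\epsilon\to0$, uniformly on $\Sigma_\nu$.

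Take $\nu_0=\nu/2$. We prove by induction that $x_k\in K$ and $|c_k-1|\le\nu$. Suppose that this holds up to the index $k$. Lemma 2.1 and (4.6) give $\tilde\Psi(z_k)\ge\tilde\Psi(z_0)$. Applying (4.6) to $(z_0,0)$ and $(z_k,0)$, we see that $\Psi\ge a$ on the whole search line through $x_k$. Furthermore,

$$\partial_1g(x_{k+1})\le\|F(x_{k+1})\|-R\le b.$$

So $x_{k+1}\in K$ by (4.4), and $(z_k,t_k)\in\Sigma_\nu$. Summation now gives

$$m\sum_{j\le k}t_j^2\le\tilde\Psi(z_{k+1})-\tilde\Psi(z_0)\le C,$$

where $C$ depends only on $\Sigma_\nu$. Applying Lemma 2.1 to $\tilde c$, we obtain

$$|c_{k+1}-c_0|\le(C/m+2)\,o(1)\qquad(\epsilon\to0),$$

uniformly in $k$ and in the step lengths. This is at most $\nu/2$ if $R_0$ is large enough, which completes the induction. □

**Theorem 4.2.** *Consider the residual iteration for (4.1) with arbitrary real step lengths.*

*(i) Let $g=g_0$ and $M>0$. There are constants $C$ and $R_0>C$ with the following property. If $R\ge R_0$, $\|x_0\|\le M$, $B_0=U(x_0,I)$, and $\|F(x_k)\|\le\|F(x_0)\|+M$ for all $k$, then*

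$$\|x_k\|\le C\quad\text{and}\quad\|F(x_k)\|\ge R-C\quad\text{for all }k. \tag{4.7}$$

*(ii) There are a strongly convex $g\in C^\infty(\mathbb R^2)$ equal to $g_0$ outside a compact set, an open disc $V$, and constants $C$ and $R_0>C$ with the following property. If $R\ge R_0$, $x_0\in V$, $B_0=F'(x_0)$, and $\|F(x_k)\|\le\|F(x_0)\|$ for all $k$, then (4.7) holds.*

*Proof.* Since $\nabla g$ is bounded on $K$, it suffices to verify the hypotheses of Proposition 4.1.

(i) Take $a'=\min_{\|x\|\le M}\Psi(x)$, $a=a'-1$ and $b=M+\max_{\|x\|\le M}\|\nabla g_0(x)\|$. Then (4.4) is trivial, $x_0\in K$, $\|F(x_k)\|\le R+b$, and $w_0^TB_0w_0=1$.

(ii) Let $\hat x=(1,0)^T$, $\hat\kappa=\tanh1$, $\beta_0=1+\hat\kappa/32$ and $e_2=(0,1)^T$. The matrix $\nabla^2g_0(\hat x)-\beta_0e_2e_2^T$ has lower right entry $1$ and determinant $\hat\kappa/4-\hat\kappa^2/64>0$. Choose $r>0$ such that $\nabla^2g_0(x)-\beta_0e_2e_2^T$ is positive definite for $\|x-\hat x\|\le3r$.

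Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[1-r,1+r]$ and supported in $[1-2r,1+2r]$. Let $\varphi$ be smooth with compact support and $\varphi''\le\varphi''(0)=1$. Such a function is obtained by translating and scaling any nonzero bump function. Define

$$g(x)=g_0(x)-\beta_0\,\delta^2\varphi(\xi_2/\delta)\,\chi(\xi_1).$$

On the support of the added term, $\nabla^2g\succeq\nabla^2g_0-\beta_0e_2e_2^T-O(\delta)I$. So $g$ is strongly convex for small $\delta>0$. Also $\partial_{22}g(\hat x)=1$.

Both $\Psi$ and $h$ are strictly increasing in $\xi_1$. Hence we can choose $a,a',b$ with

$$\Psi(1-r,0)<a<a'<\Psi(\hat x),\qquad h(\hat x)<b<h(1+r,0).$$

The difference $\partial_1g-h$ is $O(\delta^2)$. It is supported in two closed rectangles that shrink, as $\delta\to0$, to the segments $[1-2r,1-r]\times\{0\}$ and $[1+r,1+2r]\times\{0\}$. For small $\delta$ we have $\Psi<a$ on the first rectangle, and both $h>b$ and $\partial_1g>b$ on the second. This proves (4.4). We fix such a $\delta$.

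Let $V$ be a small disc about $\hat x$ whose closure lies in $\{\Psi>a',\ h<b\}$. For $x_0\in V$ and large $R$,

$$\|F(x_0)\|=R+h(x_0)+O(1/R)\le R+b.$$

Finally, $w_0^T\nabla^2g(x_0)w_0\to1$ as $x_0\to\hat x$ and $R\to\infty$. So all hypotheses hold if $V$ is small and $R_0$ is large. □

We now turn to the non-symmetric update. It keeps $F(x_k)^TB_k=F(x_k)^TF'(x_k)$, so (2.3) remains valid, and the Armijo condition for $\|F\|^2$ reads

$$\alpha_k>0,\qquad\|F(x_{k+1})\|^2\le(1-2\gamma\alpha_k)\|F(x_k)\|^2. \tag{4.8}$$

**Theorem 4.3.** *Let $g$ be the function constructed for Theorem 4.2(ii), and let $\gamma\in(0,1)$. There are an open disc $V$ and constants $C$ and $R_0>C$ such that the following holds for $R\ge R_0$. Every iteration (1.2), (1.3) for (4.1) with $\sigma_k=F(x_{k+1})$, $x_0\in V$, $B_0=F'(x_0)$ and steps satisfying (4.8) obeys (4.7).*

*Proof.* We keep the notation of the last two proofs. The matrix is now determined by $q=B^Tw$, namely $B=uu^TJ+wq^T$. The direction is a multiple of $p=(q_2,-q_1)^T$. With $z=(x,q,\epsilon)$, a step has the form

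$$T(z,t)=(x+tp,\ B^Tw_+,\ \epsilon).$$

For $\epsilon=0$ this equals $(x+tp,q,0)$, so the search line does not change. For $\hat q=\nabla^2g(\hat x)e_2$ we have $p=p_0(\hat x)$.

When $\ell(p)>0$, describe the search line by $H(z)=(y,q)$, where $y$ is its point with $\ell(y)=1$. Let $\pi(z)$ be obtained by following $X/\ell(p)$ until $\ell=1$, and put $\tilde H=H\circ\pi$. This function is defined near all states with $\epsilon=0$ and $\ell(p)>0$. At such states, $\tilde H=H$ and $r_{\tilde H}=0$.

Let $\Sigma_\nu$ be the set of pairs $(z,t)$ with

$$x\in K,\qquad x+tp\in K,\qquad \|H(z)-(\hat x,\hat q)\|\le\nu,\qquad 0\le\epsilon\le\nu.$$

For small $\nu$, this is a compact subset of $\mathcal D$. By the argument used for (4.6), applied at $y$, the corresponding lines lie in $\{\Psi\ge a\}$. So the segment from $x$ to $x+tp$ lies in $K$. Near $K$ we have

$$f:=\frac{\|F\|^2-R^2}{2R}=h+\frac\epsilon2\|\nabla g\|^2.$$

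We fix $\nu$ so small that also $p^T\nabla^2f\,p\ge m>0$ on all these segments.

Choose $V$ and $R_0$ so that $x_0\in K$, $\|F(x_0)\|\le R+b$ and $\|H(z_0)-(\hat x,\hat q)\|\le\nu/2$. Suppose that $(z_j,0)\in\Sigma_\nu$ for $j\le k$. Then $x_{k+1}\in K$ by (4.4) and (4.8). For $j\le k$, convexity and $f(x_{j+1})\le f(x_j)$ give $-\nabla f(x_j)^Ts_j\ge mt_j^2/2$. Hence (4.8) implies

$$f(x_j)-f(x_{j+1})\ge-\gamma\nabla f(x_j)^Ts_j\ge\gamma mt_j^2/2.$$

Since $f$ is bounded on $K$ uniformly in $\epsilon$, we get $\sum_{j\le k}t_j^2\le C/\gamma$. Lemma 2.1, applied to $\tilde H$, now gives $\|H(z_{k+1})-H(z_0)\|\le(C/\gamma+2)\,o(1)$ as $\epsilon\to0$, uniformly in $k$. For large $R_0$ this is at most $\nu/2$. By induction, all iterates lie in $K$. □

## 5 A Norm Descent Algorithm and Its Convergence

In the examples above, short steps fail to correct the matrix in the search direction. The missing information is contained in $F(x_{k+1})-F(x_k)$, which the line search has already computed. We use it whenever a step is damped.

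**Algorithm 5.1. Norm Descent Symmetric Adjoint Broyden Method**

**Step 0.** Choose $\rho,\gamma\in(0,1)$, $\mu>0$, a point $x_0$ and a symmetric matrix $C_0$. Set $k:=0$.

**Step 1.** Stop if $F(x_k)=0$. Otherwise set $B_k=U(x_k,C_k)+\epsilon_kQ_{F(x_k)}$, where $\epsilon_k$ is any number with $|\epsilon_k|\le2^{-k}$ that makes $B_k$ nonsingular. Solve $B_kd_k=-F(x_k)$.

**Step 2.** Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F(x_k+\alpha_kd_k)\|\le(1-\gamma\alpha_k)\|F(x_k)\|-\mu\|\alpha_kd_k\|^2. \tag{5.1}$$

Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 3.** If $\alpha_k=1$, set $C_{k+1}=B_k$. Otherwise let $r_k=F(x_{k+1})-F(x_k)-B_ks_k$ and apply the PSB update [13]

$$C_{k+1}=B_k+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{r_k^Ts_k}{(s_k^Ts_k)^2}s_ks_k^T.$$

**Step 4.** Increase $k$ by one and return to Step 1.

The only derivative evaluated in an iteration is $F'(x_k)F(x_k)$.

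**Assumption 5.1.** (i) The level set $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$ is bounded.

(ii) The Jacobian $F'$ is symmetric and Lipschitz continuous on bounded sets.

(iii) The Jacobian $F'(x)$ is nonsingular for $x\in\Omega$.

Our analysis uses the averaging technique of Li and Fukushima [9]. Put

$$G_k=\int_0^1F'(x_k+ts_k)\,dt,\qquad \delta_k=\frac{\|(G_k-B_k)s_k\|}{\|s_k\|}.$$

**Lemma 5.2.** *Under Assumption 5.1, Algorithm 5.1 is well defined. If it does not stop, then $\sum_k\|s_k\|^2<\infty$ and $\sum_{k<l}\delta_k^2=o(l)$. If moreover $\sum_k\|s_k\|<\infty$, then $\delta_k\to0$.*

*Proof.* Take an orthonormal basis that begins with $u=F(x_k)/\|F(x_k)\|$. In this basis, the first column $(a,v^T)^T$ of $U(x_k,C_k)$ represents $F'(x_k)u\ne0$. As a polynomial in $\epsilon_k$, $\det B_k$ has the leading term $a\epsilon_k^{n-1}$ if $a\ne0$, and $-\|v\|^2\epsilon_k^{n-2}$ if $a=0$. So Step 1 excludes only finitely many values of $\epsilon_k$. The matrix $B_k$ satisfies (2.2), and hence Step 2 terminates by (2.3). Summing (5.1) gives $\sum_k\|s_k\|^2<\infty$.

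Let $E_k=G_k-B_k$, $e_k=\|E_k\|_F$ and $Q=Q_{F(x_{k+1})}$. We claim that

$$\|Q(G_k-C_{k+1})Q\|_F^2\le e_k^2-\delta_k^2. \tag{5.2}$$

If $\alpha_k<1$, then $G_k-C_{k+1}=Q_{s_k}E_kQ_{s_k}$, and $\|E_kQ_{s_k}\|_F^2=e_k^2-\delta_k^2$. If $\alpha_k=1$, then $F(x_{k+1})=E_ks_k$. Its normalization $u_+$ satisfies $\|u_+^TE_k\|\ge u_+^TE_ks_k/\|s_k\|=\delta_k$, so that $\|QE_k\|_F^2\le e_k^2-\delta_k^2$. This proves (5.2) in both cases.

By Step 1, (5.2) and Lipschitz continuity,

$$e_{k+1}\le\sqrt{e_k^2-\delta_k^2}+b_k,\qquad b_k=C\big(\|s_k\|+\|s_{k+1}\|+2^{-k}\big).$$

Hence $e_k\le e_0+\sum_{j<k}b_j$ and $\delta_k^2\le e_k^2-e_{k+1}^2+2e_kb_k+b_k^2$. Summation yields

$$\sum_{k<l}\delta_k^2\le\Big(e_0+\sum_{k<l}b_k\Big)^2.$$

Since $\sum_kb_k^2<\infty$, the right-hand side is $o(l)$. It is bounded if $\sum_k\|s_k\|<\infty$. □

**Theorem 5.3.** *Under Assumption 5.1, Algorithm 5.1 either stops at a solution of (1.1) or converges Q-superlinearly to one. In the second case, $\alpha_k=1$ for all large $k$, so that only finitely many PSB updates are made.*

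*Proof.* Suppose that the algorithm does not stop. Let $M=\max_{x\in\Omega}\|F'(x)^{-1}\|$ and

$$\hat\delta_k=\frac{\|(F'(x_k)-B_k)d_k\|}{\|d_k\|}\le\delta_k+C\|s_k\|.$$

By Lemma 5.2, all but $o(l)$ of the indices $k<l$ satisfy $\hat\delta_k\le1/(2M)$. For these indices, the identity $F'(x_k)d_k=-F(x_k)+(F'(x_k)-B_k)d_k$ gives $\|d_k\|\le2M\|F(x_k)\|$. Then (2.3) and Lipschitz continuity give, for $0\le\alpha\le1$,

$$\|F(x_k+\alpha d_k)\|+\mu\|\alpha d_k\|^2\le(1-\alpha+C\alpha^2)\|F(x_k)\|.$$

So $\alpha_k$ is bounded away from zero on these indices. By (5.1), $\|F(x_k)\|$ tends to zero R-linearly. Since $\mu\|s_k\|^2\le\|F(x_k)\|$, we obtain $\sum_k\|s_k\|<\infty$, and $\{x_k\}$ converges to a solution $x^*$.

Lemma 5.2 now gives $\hat\delta_k\to0$. Therefore

$$\|F(x_k+d_k)\|+\mu\|d_k\|^2\le\hat\delta_k\|d_k\|+C\|d_k\|^2=o(\|F(x_k)\|).$$

Hence $\alpha_k=1$ for large $k$, and $\|F(x_{k+1})\|=o(\|F(x_k)\|)$. Since $F'(x^*)$ is nonsingular, the convergence is Q-superlinear. □

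All the problems in Sections 3 and 4 satisfy Assumption 5.1, so Algorithm 5.1 solves them from every initial point.

## 6 Final Remarks

The tangent and residual choices coincide for unit steps on linear equations, but they behave differently once the steps are damped. The tangent choice has no descent guarantee and is globally convergent [3]. The residual choice has the slope of Newton's method, yet in general it cannot be globalized by any line search that stays in the initial level set. A secant correction after damped steps is enough to repair it.

Two cases are not decided here. Theorem 3.2 uses the quadratic term of the Li–Fukushima search, so it does not cover the plain Armijo rule on linear systems. Theorem 4.2 does not cover step rules that allow the residual to grow in proportion to its initial value.
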